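\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rn}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Gb}{\bar{\mathbf{G}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Ah}{\hat{\mathbf{A}}}
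\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\xs}{\mathbf{x}^{\star}}
\newcommand{\xo}{\mathbf{x}^{\circ}}
\newcommand{\Fs}{F^{\star}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Never Violating a Compositional Constraint: Optimal Anytime Rates Without Convex Constraint Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay requirements in wireless storage networks are non-linear functions of unknown expectations. For convex problems with such compositional objectives and constraints, Thomdapu and Rajawat bounded the optimality gap and the constraint violation of an averaged output by $\cO(T^{-2/21})$. Later work improved the exponent, but still let the operating points violate the constraints. We give an algorithm that starts at any feasible point, even on the boundary, and with probability $1-\delta$ never leaves the feasible set. Under Slater's condition with an unknown margin, its $t$-th operating point has gap $\cO(\sqrt{(\log\log t+\log(1/\delta))/t})$, simultaneously for all large $t$. The noise needs only second moments. Neither the layers of the compositions nor the constraint functions themselves have to be convex: smooth non-degenerate descriptions of convex sets suffice. For convex constraints, we prove lower bounds that match the dependence on $t$, on $\delta$ and on the Lagrange multipliers, including the iterated logarithm.
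\end{abstract}

\section{Introduction}
A storage system that serves coded files over wireless links must choose its schedule and its transmit powers without knowing the channel statistics. Its queuing delays are non-linear functions of the moments of the service times. The design problem is therefore a stochastic program whose objective and constraints are both compositional \cite{qos,cscgd}. If the system learns while it runs, every iterate of the learning algorithm is a policy that users experience. Ideally, each of these policies should be feasible and nearly optimal.

First-order methods for compositional objectives were analyzed in \cite{scgd,ascpg}. In the absence of functional constraints, the rate $\cO(T^{-1/2})$ is now known for convex problems \cite{zhanglan,smvr}. Compositional constraints were treated in \cite{cscgd}, with gap and violation $\cO(T^{-1/12})$ after $T$ samples. The main theorem of Thomdapu and Rajawat \cite[Theorem 1]{qos} lowered both to $\cO(T^{-2/21})$. Under Slater's condition, the saddle point method of \cite{csspa} has gap $\cO(T^{-1/4})$, and its averaged output is feasible in expectation. Yang \emph{et al.} \cite{yang} reach $\cO(T^{-1/2})$ for both errors, assuming a saddle point, convex layers and monotone outer functions. The last two papers also allow random outer functions, which we do not consider. For ordinary expectation constraints, nearly the same rate holds without Slater's condition \cite{yulee}. None of the constrained results above keeps the iterates feasible.

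Feasibility of all queries is the subject of safe optimization. To our knowledge, published work there covers only non-compositional problems. For linear constraints, $\tilde\cO(\epsilon^{-2})$ samples give accuracy $\epsilon$ \cite{safelin}. For smooth convex constraints, the log-barrier method needs $\tilde\cO(\epsilon^{-6})$ samples \cite{lbsgd}. Usmanova and Levy \cite{safepd} reduce this to $\tilde\cO(\epsilon^{-4})$ for one constraint and $\tilde\cO(\epsilon^{-5})$ for several. Both \cite{lbsgd} and \cite{safepd} assume sub-Gaussian noise and a starting point with a known positive margin.

This paper strengthens \cite[Theorem 1]{qos} in three ways. First, given a feasible start, the violation is zero at every query, over an infinite horizon. Second, under Slater's condition, the gap of the $t$-th query is of order $\sqrt{\log\log t/t}$, and we show that this is the exact anytime rate for algorithms that stay feasible. Third, convexity of the constraint functions is replaced by a condition that holds for all smooth non-degenerate descriptions of convex bodies. Deterministic problems of this type were studied by Lasserre \cite{lasserre}.

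Sec.~\ref{sec-model} recalls the problem. Sec.~\ref{sec-alg} gives the algorithm and its guarantees, Sec.~\ref{sec-lower} gives the lower bounds, and Sec.~\ref{sec-concl} lists open questions. The appendices contain the main proofs.

\section{System Model and Problem Formulation}\label{sec-model}
\subsection{Queuing Model}
In the data center of \cite{qos}, requests for file $i$ form a Poisson stream of rate $\varrho_i$, and each involves server $j$ with probability $\pi_{ij}$. The service time $X_{ij}$ depends on the transmit power and on the random channel. By the Pollaczek--Khinchin formula, the mean wait at a stable server is
\[
W_j=\frac{\sum_i\pi_{ij}\varrho_i\,\EE[X_{ij}^2]}{2\big(1-\sum_i\pi_{ij}\varrho_i\,\EE[X_{ij}]\big)}.
\]
One maximizes a utility of the mean rates subject to a deadline on each $W_j$. For fixed powers, $W_j$ is a ratio of affine functions of the $\pi_{ij}$. Such a ratio has convex sublevel sets but is in general not convex. This motivates a theory that does not rely on convex constraint functions.

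\subsection{Problem Formulation}
We study the general problem of \cite[Theorem 1]{qos},
\begin{align}
\min_{\x\in\cX}\ & F(\x)+R(\x)\quad\text{s.t. } Q_j(\x)\le0,\ \ 1\le j\le J, \tag{$\mathcal{P}$}\label{prob}
\end{align}
where $F(\x)=f(\EE[\g(\x,\vxi)])$ and $Q_j(\x)=q_j(\EE[\h(\x,\vxi)])$. The set $\cX\subset\Rn^n$ and the functions $f,q_j,R$ are known. Put $\G=(\g,\h)$ and $\Gb(\x)=\EE[\G(\x,\vxi)]$, and regard $f,q_j$ as functions of the stacked vector. In round $t$ the algorithm chooses one \emph{query} $\x_t\in\cX$. It then observes $\G(\x_t,\vxi_t)$ and the transposed Jacobian $\nabla\G(\x_t,\vxi_t)$. The $\vxi_t$ are i.i.d.

Any indicator part of $R$ is absorbed into $\cX$. The rest is closed, convex and bounded on $\cX$; the proof in \cite{qos} assumes bounded subgradients. Replace $\cX$ by $\{(\x,s):\x\in\cX,\ R(\x)\le s\le\sup_\cX R\}$, append $s$ to $\g$, and add it to $f$. This changes only the constants, so from now on $R=0$.

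Write $Q=\max_jQ_j$ and $\cC=\{\x\in\cX:Q(\x)\le0\}$. Let $\xs$ be a solution and $\Fs=F(\xs)$. The Slater margin is $\gamma=-\min_\cX Q\ge0$. For $0<r\le\gamma$ define
\begin{align*}
v(r)&=\min\{F(\x):\x\in\cX,\ Q(\x)\le-r\},\\
\lambda(r)&=(v(r)-\Fs)/r .
\end{align*}
Thus $\lambda(r)$ is the cost per unit of tightening the constraints. If $F$ and the $Q_j$ are convex and $\gamma>0$, then $\lambda(r)$ decreases, as $r\downarrow0$, to the largest $\ell_1$ norm $\Lambda$ of a Lagrange multiplier \cite[Theorems 23.4 and 29.1]{rock}.

\section{Feasible Stochastic Compositional Descent}\label{sec-alg}
\subsection{Assumptions}\label{sec-asm}
Norms are Euclidean for vectors and Frobenius for matrices. The constants below are positive and known to the algorithm.

\emph{A1.} The set $\cX$ is convex and compact, with diameter at most $D$.

\emph{A2.} The map $\Gb$ is continuously differentiable. On $\cX$ we have $\EE[\nabla\G]=\nabla\Gb$, $\EE\norm{\G}^2\le\sigma^2$ and $\EE\norm{\nabla\G}^2\le M^2$.

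\emph{A3.} For each $j$, $\sup\norm{\nabla f}+\sup\norm{\nabla q_j}\le B$, and the Lipschitz constants of $\nabla f$ and $\nabla q_j$ sum to at most $L$. The gradient $\nabla Q_j$ is $L_Q$-Lipschitz on $\cX$.

\emph{A4.} The set $\cC$ is nonempty and convex, and $F$ is convex on $\cC$. For some $\chi\ge1$, all $j$ and all $\x,\y\in\cC$,
\begin{equation}\label{chi}
\ip{\nabla Q_j(\y)}{\x-\y}\le Q_j(\x)/\chi-\chi Q_j(\y).
\end{equation}

The assumptions of \cite{qos} imply A1--A4 with $\chi=1$, since \eqref{chi} is then the gradient inequality of a convex function. We do not use the Lipschitz gradients of $F$, $\g$ and $\h$ assumed there. Values $\chi>1$ admit non-convex constraint functions, as the next statement shows. It is proved in Appendix~\ref{app-prop}.

\begin{proposition}\label{prop}
Let $\cS_j\supset\cC$ be a compact convex set with nonempty interior. Suppose $Q_j$ is defined, with Lipschitz gradient, near $\cS_j$. Suppose $Q_j<0$ in the interior of $\cS_j$, while $Q_j=0$ and $\nabla Q_j\ne0$ on its boundary. Then $Q_j$ satisfies \eqref{chi} for all sufficiently large $\chi$.
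\end{proposition}

The scale of the problem is measured by
\[
S=MD,\qquad K=(B+LS)(\sigma+S)+L_QD^2 .
\]
In particular, $F$ and each $Q_j$ vary by at most $BS\le K$ on $\cX$.

\subsection{Proposed Algorithm}
The queries are grouped into \emph{blocks}. Each block has a \emph{level} $\theta$, which is the margin it aims for. Given $\delta\in(0,1)$, the $k$-th block uses
\begin{gather*}
\zeta=\frac{\theta}{512\chi},\quad \rho=\frac{\zeta}{400\chi^2K},\quad
N=\Big\lceil\frac{\log(20k^2/\delta)}{\rho^2}\Big\rceil,\\
\alpha=\frac{8\chi}{N},\qquad \mu=\frac{S\rho}{B+LS},\qquad \eta=\frac{D}{BM\rho N}.
\end{gather*}
Let $[V]_b$ equal $V$ if $\norm{V}\le b$, and $0$ otherwise. We write $(s)_+=\max\{s,0\}$. There are two kinds of block.

A \emph{probe} queries the starting point $\x_1$ exactly $N$ times. Let $\hat\z$ and $\Ah$ be the sample means of $[\G]_{\sigma/\rho}$ and $[\nabla\G]_{M/\rho}$. The probe returns the convex function
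\begin{align*}
\hat Q(\x)=\max_j\big\{q_j(\hat\z)&+\ip{\Ah\nabla q_j(\hat\z)}{\x-\x_1}\big\}\\
&+\tfrac{L_Q}{2}\norm{\x-\x_1}^2 .
\end{align*}
Let $\bar Q$ be the same expression with $\Gb(\x_1)$ and $\nabla\Gb(\x_1)$ in place of $\hat\z$ and $\Ah$. By A3, $\bar Q\ge Q$ on $\cX$.

A \emph{run} (Algorithm~\ref{alg-run}) moves along a polygonal path so as to reduce $\Psi(\Gb(\x))$, where
\[
\Psi(\z)=\omega f(\z)+\big(\max_jq_j(\z)+\theta\big)_+,\qquad 0<\omega\le1 .
\]
Its proximal step involves only known functions, and is a strongly convex problem because $\mu L<1$.

\begin{algorithm}[t]
\caption{$\textsc{Run}(\va,\omega,\theta)$}\label{alg-run}
\begin{algorithmic}[1]
\STATE Query $\va$ exactly $N$ times. Let $\z_0$ be the sample mean of $[\G]_{\sigma/\rho}$. Set $\vu_0=\w_0=\va$.
\FOR{$i=0,\dots,N-1$}
\STATE If $\max_jq_j(\z_i)>-\theta/4$, \textbf{abort}.
\STATE $\p_i=\arg\min_\p\{\Psi(\p)+\norm{\p-\z_i}^2/(2\mu)\}$
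\STATE $\s_i=(\z_i-\p_i)/\mu$
\STATE $\vu_{i+1}=\vu_i+\alpha(\w_i-\vu_i)$
\STATE Query a uniform random point of $[\vu_i,\vu_{i+1}]$. Let $\A_i$ be the observed $\nabla\G$, and $\Ah_i=[\A_i]_{M/\rho}$.
\STATE $\z_{i+1}=\z_i+\Ah_i^{\top}(\vu_{i+1}-\vu_i)$
\STATE $\w_{i+1}=\mathrm{proj}_\cX(\w_i-\eta\Ah_i\s_i)$
\ENDFOR
\STATE \textbf{Output:} $(\vu_N,\z_N)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Feasible Stochastic Compositional Descent}\label{alg-main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\x_1\in\cC$ and $\delta$. Set $\theta=K/(4\chi)$, $\Delta=K$.
\STATE Probe. While $\min_\cX\hat Q>-2\theta$, halve $\theta$ and probe again.
\STATE Let $\va$ minimize $\hat Q$ on $\cX$.
\LOOP
\STATE $(\vb,\cdot)=\textsc{Run}(\va,\theta/(8\Delta),\theta)$.
\STATE Unless it aborted, $(\vb',\z')=\textsc{Run}(\vb,4\chi\theta/\Delta,\theta)$.
\IF{no run aborted and $\max_jq_j(\z')\le-3\theta/4$}
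\STATE \emph{Accept:} set $\va=\vb'$ and halve $\Delta$. If now $\Delta<4\chi\theta$, halve $\theta$.
\ELSE
\STATE \emph{Reject:} halve $\theta$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg-main} first uses probes to find a strictly feasible point $\va$. It then maintains an upper bound $\Delta$ on the gap of $\va$. Each \emph{pass} of the loop tries to halve $\Delta$. The first run gives the objective a small weight and lowers the true gap. The second gives it a larger weight and certifies the improvement. A rejection shows that $\Delta$ is already comparable to the cost of the current margin, so the margin is reduced. No estimate of $\gamma$ or of the multipliers is needed.

Several ingredients are borrowed. Querying at a running average of online gradient iterates comes from \cite{nesshik,cutkosky}. Tracking inner values through Jacobians appears in \cite{rusz}, and sampling at a random point of a segment in \cite{zhangseg}. Truncation is used as in \cite{nazin}, and $\bar Q$ is the moving balls majorant of \cite{balls}. The vector $\s_i$ is a gradient of the Moreau envelope of $\Psi$. Weighting the constraints heavily at first, and relaxing that weight gradually to remain feasible, is the strategy of \cite{safepd}.

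\begin{table*}[t]
\centering
\caption{Guarantees after $T$ samples, with problem constants and confidence fixed}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
Result & Setting & Optimality gap & Constraint violation\\ \hline
\cite[Theorem 1]{qos} & convex $F,Q_j$ & $\cO(T^{-2/21})$ & $\cO(T^{-2/21})$ at the output\\ \hline
\cite{csspa} & convex $F,Q_j$, Slater & $\cO(T^{-1/4})$ & zero in expectation at the output\\ \hline
\cite{yang} & convex layers, saddle point & $\cO(T^{-1/2})$ & $\cO(T^{-1/2})$ at the output\\ \hline
\cite{safepd} & convex, no composition, known initial margin & $\tilde\cO(T^{-1/5})$; $\tilde\cO(T^{-1/4})$ if $J=1$ & zero at every query\\ \hline
Theorem~\ref{thm} & A1--A4, feasible start, Slater & $\cO(\sqrt{\log\log T/T})$, anytime & zero at every query\\ \hline
\end{tabular}
\end{table*}

\subsection{Performance Analysis}
The margin that can be seen from the starting point is
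\[
\gamma_0=\min\{K,\,-\min\nolimits_\cX\bar Q\}.
\]
Lemma~\ref{lem-geo} shows that $\gamma_0\le\gamma$ and
\begin{equation}\label{g0}
\gamma_0\ge\max\Big\{\min\{K,-Q(\x_1)\},\ \frac{\min\{\gamma,K\}^2}{2\chi^2K}\Big\}.
\end{equation}
So Slater's condition gives $\gamma_0>0$ even if $Q(\x_1)=0$.

\begin{theorem}\label{thm}
There is an absolute constant $c$ with the following property. Assume A1--A4, let $\x_1\in\cC$ and $\delta\in(0,1)$, and put $\ell_t=\log(3\log(3t)/\delta)$,
\[
\epsilon_t=c\chi^9K\sqrt{\ell_t/t},\qquad r_t=\epsilon_t\sqrt{\log(3t)} .
\]
With probability at least $1-\delta$, the queries of Algorithm~\ref{alg-main} satisfy
\[
Q_j(\x_t)\le0\quad\text{for all $j$ and all } t\ge1,
\]
and, for every $t$ such that $r_t\le\gamma_0$,
\[
0\le F(\x_t)-\Fs\le\big(1+\lambda(r_t)\big)\,\epsilon_t .
\]
Moreover, $\lambda(r_t)\le\chi^2K/\gamma$ for these $t$.
\end{theorem}

The proof, in Appendix~\ref{app-main}, has three steps. The path of a run has length $\cO(\chi D)$, so $\z_i$ follows $\Gb(\vu_i)$ to accuracy of order $\rho$ throughout. Next, the Moreau envelope of $\Psi$ at $\z_i$ obeys a contraction. Only nearly active constraints enter this step, which is why \eqref{chi} can replace convexity. Finally, the costs of the passes form a geometric series.

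Table~\ref{tab} compares the guarantees. The dimensions and $J$ affect $\epsilon_t$ only through $K$ and $\chi$. For the convex problems of \cite{qos} we have $\chi=1$, and the factor $1+\lambda(r_t)$ tends to $1+\Lambda$. Summing over $t$ gives regret $\cO(\sqrt{T\log\log T})$ with no infeasible round.

A feasible start is clearly necessary for feasible queries, and Sec.~\ref{sec-lower} shows that no rate can then be uniform in $\gamma$. The theorem of \cite{qos} assumes neither a feasible start nor Slater's condition. For a direct comparison, we record what Theorem~\ref{thm} gives in that case.

\begin{corollary}\label{cor}
Assume A1--A3, let $F$ and the $Q_j$ be convex on $\cX$, and let $\cC\neq\emptyset$. From any $\x_1\in\cX$, $2T$ queries produce a point $\hat\x$ with $\EE[F(\hat\x)]-\Fs\le\cO(\sqrt{\log T/T})$ and $\EE[(Q(\hat\x))_+]\le\cO(\log T/\sqrt T)$.
\end{corollary}
\begin{IEEEproof}
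Take $\delta=1/T$ with $T$ large. First minimize $s$ over $\cX\times[0,2K]$ subject to $Q_j(\x)\le s$, starting from $(\x_1,2K)$. This problem has value $0$, initial margin at least $K$, and $\lambda(r)\le1$ for $r\le K$. Let $\epsilon_T'$ be its value of $\epsilon_T$. By Theorem~\ref{thm}, its $T$-th query gives $\x'$ with $Q(\x')\le2\epsilon_T'$.

Now minimize $F$ subject to $Q_j\le2\epsilon_T'+r_T$, starting from $\x'$, and let $\hat\x$ be the $T$-th query. Both $\x'$ and $\xs$ have margin at least $r_T$ in this problem. If its optimal value is $F'\le\Fs$, then Theorem~\ref{thm} gives
\[
F(\hat\x)\le F'+\epsilon_T+\tfrac{\epsilon_T}{r_T}(\Fs-F')\le\Fs+\epsilon_T
\]
and $Q(\hat\x)\le2\epsilon_T'+r_T$. The two failure events add at most $2K/T$ to each expectation.
\end{IEEEproof}

The method has its costs. Each step of a run solves a deterministic proximal problem. The numerical constants and the power of $\chi$ have not been optimized, and we report no experiments.

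\section{Lower Bounds}\label{sec-lower}
Fix \emph{any} instance of A1--A3 with convex $F,Q_j$ and $Q(\x_1)\le-\bar\nu<0$, and fix $\sigma_0>0$. For $\nu\in[0,\bar\nu]$, form an instance $I_\nu$ as follows. Append to $\h$ an independent coordinate $Y\sim\mathcal N(\nu,\sigma_0^2)$, and add this coordinate to every $q_j$. The constraints of $I_\nu$ are $Q_j+\nu\le0$, so $I_0$ is the original problem with extra measurement noise. All the $I_\nu$ satisfy A1--A4 with $\chi=1$ and common constants, and $\x_1$ is feasible for all of them.

Call a possibly randomized algorithm \emph{$\delta$-safe} if, on each $I_\nu$, all of its queries are feasible with probability at least $1-\delta$. It may know everything except $\nu$. Algorithm~\ref{alg-main} is $\delta$-safe.

\begin{theorem}\label{thm-low}
Let $\delta<1/4$, and run any $\delta$-safe algorithm on $I_0$.

(i) For each $t$, with probability at least $1/2$,
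\[
F(\x_t)-\Fs\ge\Lambda\min\Big\{\bar\nu,\ \sigma_0\sqrt{\log(1/(4\delta))/t}\Big\}.
\]

(ii) With probability at least $1-\delta$, infinitely many $t$ satisfy
\[
F(\x_t)-\Fs\ge\tfrac12\Lambda\sigma_0\sqrt{\log\log t/t}.
\]
\end{theorem}

The proof is in Appendix~\ref{app-low}. Part (ii) is an analogue of Farrell's bound for sequential tests \cite{farrell}. Whenever $\Lambda>0$, both logarithmic terms in $\ell_t$ are thus unavoidable for large $t$, and so is the linear dependence on $\Lambda$.

As an example, take $\cX=[0,1]$, $F(x)=1-x$, $Q(x)=\gamma(2x-1)$ with $0<\gamma\le1$, and $x_1=0$. Then $\bar\nu=\gamma$ and $\Lambda=1/(2\gamma)$. So the factor $1/\gamma$ in Theorem~\ref{thm} is sharp. Also, a constant gap persists for order $\gamma^{-2}$ rounds. Here $\gamma_0$ is of order $\gamma$, so the condition $r_t\le\gamma_0$ is necessary up to logarithmic factors.

\section{Conclusion and Future Scope}\label{sec-concl}
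Compositional constraints can be respected at every step of learning, even when the functions that describe the convex feasible set are not convex. For convex problems, the cost of doing so is the multiplier norm and an iterated logarithm. Two quantitative questions remain. We do not know the best dependence on $\chi$. From a boundary start, our bound takes effect after $\tilde\cO(\gamma^{-4})$ rounds, whereas the lower bound only forces order $\gamma^{-2}$. It would also be useful to treat channel statistics that drift over time.

\appendices
\section{Proof of Theorem \ref{thm}}\label{app-main}
Four lemmas precede the main argument. The first is deterministic.

\begin{lemma}\label{lem-geo}
If $0<r'\le r\le\gamma$, then $\lambda(r')\le\chi^2\lambda(r)$. In particular $\lambda(r')\le\chi^2K/\gamma$. Also, $\gamma_0\le\gamma$ and \eqref{g0} holds.
\end{lemma}
\begin{IEEEproof}
Let $\xo$ attain $v(r)$, and put $\y_b=\xs+b(\xo-\xs)\in\cC$ for $b\in[0,1]$. Let $m(b)=Q_j(\y_b)+r/\chi^2$. Applying \eqref{chi} to $\xo$ and $\y_b$ gives $(1-b)m'(b)\le-\chi m(b)$. So $m(b)(1-b)^{-\chi}$ is non-increasing on $[0,1)$, and $m(b)\le(1-b)r/\chi^2$. Hence $Q(\y_b)\le-br/\chi^2$. By convexity, $F(\y_b)-\Fs\le br\lambda(r)$. If $r'<r/\chi^2$, the choice $b=\chi^2r'/r$ proves the first claim. Otherwise it follows from $v(r')\le v(r)$. The second claim follows from $\lambda(\gamma)\le K/\gamma$.

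Since $\bar Q\ge Q$, we have $\gamma_0\le\gamma$. The identity $\bar Q(\x_1)=Q(\x_1)$ gives the first term in \eqref{g0}. For the second, take $\xo$ with $Q(\xo)=-\gamma$ and $b=\min\{\gamma,K\}/(\chi K)$. By \eqref{chi},
\[
\bar Q(\x_1+b(\xo-\x_1))\le(1-b\chi)Q(\x_1)-\frac{b\gamma}{\chi}+\frac{Kb^2}{2},
\]
which is at most $-Kb^2/2$.
\end{IEEEproof}

We use the Bernstein form of Pinelis's inequality \cite[Theorem 3.4]{pinelis}. Let a martingale in a Euclidean space start at $0$, with increments of norm at most $a$ whose conditional second moments sum to at most $b^2$. Then its norm ever reaches $x$ with probability at most $2\exp(-x^2/(2b^2+2ax/3))$.

\begin{lemma}\label{lem-trunc}
For $0\le i<N$, let $U_i$ and $W_i\ge\norm{U_i}$ be $\cF_{i+1}$-measurable, with $\EE[W_i^2|\cF_i]\le s^2$. With probability at least $1-2e^{-N\rho^2}$, for all $l\le N$,
\[
\Big\|\sum_{i<l}\big(U_i\mathbf 1\{W_i\le s/\rho\}-\EE[U_i|\cF_i]\big)\Big\|\le4s\rho N .
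\]
\end{lemma}
\begin{IEEEproof}
Truncation changes each conditional mean by at most $\EE[W_i^2|\cF_i]\rho/s\le s\rho$. For the centered truncated terms, apply Pinelis's inequality with $a=2s/\rho$, $b^2=Ns^2$ and $x=3s\rho N$. The exponent is $-3N\rho^2/2$.
\end{IEEEproof}

The next lemma is the central estimate. The \emph{path} of a run consists of $\va$ and all segments $[\vu_i,\vu_{i+1}]$ on which it queries. Its \emph{comparators} are $\xs$ and, if $\chi^2\theta\le\gamma$, a fixed point attaining $v(\chi^2\theta)$. Define
\begin{align*}
P(\x)&=\omega(F(\x)-\Fs)+(Q(\x)+\theta)_+,\\
\Gamma(\x)&=\omega(F(\x)-\Fs)+(Q(\x)/\chi+\chi\theta)_+ .
\end{align*}
On $\cC$, all four summands are non-negative.

\begin{lemma}\label{lem-run}
Let block $k$ be a run with $\va\in\cC$, $\omega\le1$ and $\theta\le K$. Given the past, the following hold with probability at least $1-\delta/(2k^2)$, for each comparator $\xo$.

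(a) The path lies in $\cC$, and $|\max_jq_j(\z_i)-Q(\vu_i)|\le\zeta$ at every index $i$ reached.

(b) On the path, $P\le\max\{P(\va),\Gamma(\xo)\}+\zeta$.

(c) If the run does not abort, then
\[
P(\vu_N)\le2^{-11}\chi^{-2}P(\va)+\Gamma(\xo)+\zeta .
\]
\end{lemma}
\begin{IEEEproof}
The parameters satisfy $N\rho^2\ge1$ and $\alpha\le8\chi\rho^2\le\rho<1$. Subtracting $\omega\Fs$ from $\Psi$ does not alter the run. So we may write $\Psi=\max_{0\le j\le J}\psi_j$, with $\psi_0=\omega(f-\Fs)$ and $\psi_j=\psi_0+q_j+\theta$. Each $\nabla\psi_j$ is bounded by $B$ and is $L$-Lipschitz. With $P_j=\psi_j\circ\Gb$ we have $P=\max_jP_j$.

Define $\p_i,\s_i$ at the last index reached as well. First-order optimality of $\p_i$ gives
\begin{equation}\label{active}
\s_i=\sum\nolimits_j\beta_j\nabla\psi_j(\p_i),
\end{equation}
where $\beta$ is a probability vector supported on the indices with $\psi_j(\p_i)=\Psi(\p_i)$. Hence $\norm{\s_i}\le B$ and $\norm{\p_i-\z_i}\le S\rho$. The envelope value $V_i=\Psi(\p_i)+\mu\norm{\s_i}^2/2$ satisfies
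\begin{equation}\label{env}
\Psi(\p_i)\le V_i\le\min\{\Psi(\z_i),\ \Psi(\p_i)+K\rho\}.
\end{equation}

\emph{Concentration.} Let $\cF_i$ be the history before the random point of step $i$ is drawn. It determines $\vu_{i+1}$ and $\s_i$. All terms after an abort are set to zero. Because the point is uniform on its segment,
\[
\EE[\A_i^\top(\vu_{i+1}-\vu_i)|\cF_i]=\Gb(\vu_{i+1})-\Gb(\vu_i).
\]
Put $d_i=\EE[\ip{\A_i\s_i}{\xo-\vu_i}|\cF_i]$. Lemma~\ref{lem-trunc} yields, for all $l$,
\begin{align}
\norm{\z_0-\Gb(\va)}&\le4\sigma\rho,\label{e1}\\
\norm{\z_l-\z_0-\Gb(\vu_l)+\Gb(\va)}&\le32\chi S\rho,\label{e2}\\
\sum\nolimits_i\norm{\Ah_i}^2&\le5NM^2,\label{e3}\\
\Big|\sum\nolimits_{i<l}\big(\ip{\Ah_i\s_i}{\xo-\vu_i}-d_i\big)\Big|&\le4BS\rho N.\label{e4}
\end{align}
For \eqref{e1}, take $W_i=\norm{\G}$ and $s=\sigma$ on the initial queries. For \eqref{e2}, take $W_i=\alpha D\norm{\A_i}$ and $s=\alpha S$. For \eqref{e3}, take $U_i=W_i=\norm{\Ah_i}^2$ and $s=M^2/\rho$; no further truncation occurs, and each conditional mean is at most $M^2$. For \eqref{e4}, take $W_i=BD\norm{\A_i}$ and $s=BS$. With two comparators there are five events, so the failure probability is at most $10e^{-N\rho^2}\le\delta/(2k^2)$. Assume that all five hold.

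\emph{Tracking.} Let $\z\in\{\z_i,\p_i\}$. Let $\y$ be $\vu_i$ or, if step $i$ is executed, any point of $[\vu_i,\vu_{i+1}]$. Since $\norm{\nabla\Gb}\le M$, \eqref{e1} and \eqref{e2} give $\norm{\z-\Gb(\y)}\le34\chi(\sigma+S)\rho$. Put $\tau=34\chi K\rho\le\zeta$. Then
\begin{equation}\label{track}
\begin{gathered}
|q_j(\z)-Q_j(\y)|\le\tau,\qquad|\psi_j(\z)-P_j(\y)|\le\tau,\\
D\norm{\nabla\Gb(\y)\nabla\psi_j(\z)-\nabla P_j(\y)}\le\tau .
\end{gathered}
\end{equation}
If step $i$ is executed, the abort test and \eqref{track} give $Q(\y)\le-\theta/4+\zeta<0$ on its segment. This proves (a).

\emph{Drift.} Write $\Gamma=\Gamma(\xo)$. Let $\y$ lie on the segment of an executed step $i$, and let $\beta_j>0$ in \eqref{active}. If $j\ge1$, then $\psi_j(\p_i)\ge\psi_0(\p_i)$, so $Q_j(\y)+\theta\ge-\tau$ by \eqref{track}. As $\y,\xo\in\cC$, inequality \eqref{chi} gives
\begin{align*}
&\ip{\nabla Q_j(\y)}{\xo-\y}\le Q(\xo)/\chi+\chi\theta-\chi(Q_j(\y)+\theta)\\
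&\qquad\le Q(\xo)/\chi+\chi\theta-(Q_j(\y)+\theta)+(\chi-1)\tau .
\end{align*}
Adding $\omega$ times the gradient inequality for $F$, we obtain
\[
\ip{\nabla P_j(\y)}{\xo-\y}\le\Gamma-P_j(\y)+(\chi-1)\tau .
\]
For $j=0$ the same bound follows from convexity of $F$ alone. Also $\ip{\nabla\Gb(\y)\s_i}{\y-\vu_i}\le\alpha BS\le K\rho$. By \eqref{active} and \eqref{track},
\begin{align*}
&\ip{\nabla\Gb(\y)\s_i}{\xo-\vu_i}\\
&\qquad\le\sum\nolimits_j\beta_j\ip{\nabla P_j(\y)}{\xo-\y}+\tau+K\rho\\
&\qquad\le\Gamma-\Psi(\p_i)+(\chi+1)\tau+K\rho .
\end{align*}
The average of the left side over the segment is $d_i$. So \eqref{env} gives
\begin{equation}\label{drift}
d_i\le\Gamma-V_i+70\chi^2K\rho .
\end{equation}

\emph{Recursion.} Using $\p_i$ as a candidate in the definition of $V_{i+1}$,
\[
V_{i+1}\le V_i+\alpha\ip{\Ah_i\s_i}{\w_i-\vu_i}+\frac{\alpha^2D^2\norm{\Ah_i}^2}{2\mu}.
\]
With \eqref{drift} this becomes
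\begin{equation}\label{rec}
V_{i+1}-\Gamma\le(1-\alpha)(V_i-\Gamma)+70\alpha\chi^2K\rho+\alpha\phi_i,
\end{equation}
where
\begin{align*}
\phi_i={}&\ip{\Ah_i\s_i}{\w_i-\xo}+\big(\ip{\Ah_i\s_i}{\xo-\vu_i}-d_i\big)\\
&+\alpha D^2\norm{\Ah_i}^2/(2\mu).
\end{align*}
Sum $\phi_i$ over any interval of executed steps. Projection is non-expansive, so
\begin{align*}
2\eta\ip{\Ah_i\s_i}{\w_i-\xo}\le{}&\norm{\w_i-\xo}^2-\norm{\w_{i+1}-\xo}^2\\
&+\eta^2B^2\norm{\Ah_i}^2 .
\end{align*}
By \eqref{e3}, the first terms of $\phi_i$ sum to at most $D^2/(2\eta)+5\eta B^2NM^2/2\le3K\rho N$. By \eqref{e4}, the second terms sum to at most $8K\rho N$. By \eqref{e3}, the third terms sum to at most $20\chi S^2/\mu\le20\chi K\rho N$. The total is at most $31\chi K\rho N$.

The weights $(1-\alpha)^{l-1-i}$ increase to $1$ as $i$ increases to $l-1$. Hence $\sum_{i<l}(1-\alpha)^{l-1-i}\phi_i$ is a convex combination of interval sums. Unrolling \eqref{rec} with $\alpha N=8\chi$ therefore gives
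\[
V_l-\Gamma\le(1-\alpha)^l(V_0-\Gamma)+318\chi^2K\rho .
\]
Let $\y$ be $\vu_l$ or a point on the segment of an executed step $l$. By \eqref{env} and \eqref{track}, $V_0\le P(\va)+\tau$ and $P(\y)\le V_l+\tau$. Since $318\chi^2K\rho+2\tau\le\zeta$,
\[
P(\y)\le(1-\alpha)^lP(\va)+\big(1-(1-\alpha)^l\big)\Gamma+\zeta .
\]
This proves (b). It proves (c) too, because $(1-\alpha)^N\le e^{-8\chi}\le2^{-11}\chi^{-2}$.
\end{IEEEproof}

Call a run \emph{good} if (a)--(c) hold. Call a probe \emph{good} if $\norm{\hat\z-\Gb(\x_1)}\le4\sigma\rho$ and $\norm{\Ah-\nabla\Gb(\x_1)}\le4M\rho$. By Lemma~\ref{lem-trunc}, a probe in block $k$ is good with conditional probability at least $1-\delta/(2k^2)$. We set $v(r)=\infty$ for $r>\gamma$.

\begin{lemma}\label{lem-pass}
Suppose that a pass starts with
\begin{equation}\label{inv}
Q(\va)\le-\theta/2,\quad F(\va)-\Fs\le\Delta,\quad4\chi\theta\le\Delta,
\end{equation}
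and that its runs are good. Then its queries are feasible and have gap at most $17\chi\Delta$, and \eqref{inv} holds after the pass. The pass is accepted if $v(\chi^2\theta)-\Fs\le\Delta/(32\chi)$.
\end{lemma}
\begin{IEEEproof}
Let $P,\Gamma$ belong to the first run and $P',\Gamma'$ to the second. The weights are $\omega=\theta/(8\Delta)$ and $\omega'=32\chi\omega\le1$. So $P'\le32\chi P$ on $\cC$. By \eqref{inv}, $P(\va)\le5\theta/8$. Feasibility is Lemma~\ref{lem-run}(a).

Use first the comparator $\xs$, for which $\Gamma,\Gamma'\le\chi\theta$. On the first path $P\le2\chi\theta$, so the gap is at most $16\chi\Delta$. If the second run takes place, then $P'(\vb)\le64\chi^2\theta$. On its path $P'\le65\chi^2\theta$, so the gap is at most $17\chi\Delta$. If the pass is accepted, (c) gives
\[
P'(\vb')\le\theta/32+\chi\theta+\zeta\le2\chi\theta .
\]
Hence $F(\vb')-\Fs\le\Delta/2$. The acceptance test and (a) give $Q(\vb')\le-\theta/2$. So acceptance preserves \eqref{inv}, and rejection clearly does.

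Now suppose $v(\chi^2\theta)-\Fs\le\Delta/(32\chi)$, and use the other comparator. For it, $\Gamma\le\theta/(256\chi)$ and $\Gamma'\le\theta/8$. On $\cC$ we have $Q+\theta\le P$. By (a) and (b), every index reached in the first run satisfies
\[
\max_jq_j(\z_i)\le-\theta+5\theta/8+2\zeta\le-\theta/4 .
\]
So this run does not abort. By (c),
\[
P'(\vb)\le32\chi P(\vb)\le\frac{\theta}{64}+\frac\theta8+\frac{\theta}{16}=\frac{13\theta}{64}.
\]
In the same way, every index reached in the second run satisfies
\[
\max_jq_j(\z_i)\le-\theta+13\theta/64+2\zeta\le-3\theta/4 .
\]
So this run does not abort either, and the pass is accepted.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm}]
\emph{Feasibility.} For a good probe,
\[
\sup\nolimits_\cX|\hat Q-\bar Q|\le4\rho(B\sigma+BS+LS\sigma)\le\theta .
\]
If probing stops, then $Q(\va)\le\bar Q(\va)\le-\theta$, and \eqref{inv} holds with $\Delta=K$. Probing does stop if $3\theta\le\gamma_0$. By Lemmas~\ref{lem-run} and \ref{lem-pass}, each run meets the hypotheses of Lemma~\ref{lem-run} as long as all earlier blocks are good. Hence all blocks are good with probability at least $1-\sum_k\delta/(2k^2)\ge1-\delta$. We work on this event, on which every query is feasible.

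Fix $t$ with $r_t\le\gamma_0$, and put $\bar\lambda=1+\lambda(r_t)$. Let $\theta_0$ be the level at which probing stops. By the above, $\theta_0\ge\min\{K/(4\chi),\gamma_0/6\}\ge\gamma_0/(6\chi)$.

\emph{Number and length of blocks.} Write the level in round $t$ as $2^{-i}K/(4\chi)$. The level is halved one step at a time, and a block at level $\theta$ makes at least $(K/\theta)^2$ queries. Therefore $i\le1+\log_4t$. There have been at most $i$ unsuccessful probes and rejected passes. Since $\Delta\ge4\chi\theta=2^{-i}K$, there have been at most $i$ accepted passes. So $\cO(\log(3t))$ blocks have started by round $t$. Consequently each of them, at its level $\theta$, makes at most
\begin{equation}\label{len}
2N\le c_1\chi^6K^2\ell_t/\theta^2
\end{equation}
queries, where $c_1$ is an absolute constant.

Call a level \emph{fine} if $\theta<r_t/(6\chi^2)$. By \eqref{len}, the other levels account for at most
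\[
\cO\big(\chi^{10}K^2\ell_t\log(3t)/r_t^2\big)=\cO(t/c^2)
\]
of the first $t$ queries. This is at most $t/2$ if $c$ is large. So at least $t/2$ of these queries are made at fine levels. Fine levels are below $\theta_0$. Hence round $t$ belongs to a pass; let $\Delta_t$ be the value of $\Delta$ at its start.

\emph{Passes at a fine level.} A fine level $\theta$ was entered from $2\theta$ either by a rejection or because $\Delta<8\chi\theta$. Since $\Delta$ never increases, Lemma~\ref{lem-pass} shows that every pass at this level starts with
\[
\Delta\le32\chi\big(v(2\chi^2\theta)-\Fs\big)+8\chi\theta\le64\chi^5\bar\lambda\theta .
\]
The last step uses Lemma~\ref{lem-geo} and $2\chi^2\theta\le r_t\le\gamma$. Put $\theta_*=\Delta_t/(64\chi^5\bar\lambda)$. Between consecutive passes at the same level, $\Delta$ is halved. Up to round $t$ it stays at least $\Delta_t$. So each fine level visited by round $t$ satisfies $\theta\ge\theta_*$, and at most $1+\log_2(\theta/\theta_*)$ passes have started there. Each interval $[2^l\theta_*,2^{l+1}\theta_*)$ contains at most one level. By \eqref{len},
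\[
\frac t2\le\frac{2c_1\chi^6K^2\ell_t}{\theta_*^2}\sum_{l\ge0}\frac{l+2}{4^l}\le\frac{8c_1\chi^6K^2\ell_t}{\theta_*^2}.
\]
Thus $\theta_*\le4\sqrt{c_1}\chi^3K\sqrt{\ell_t/t}$. By Lemma~\ref{lem-pass},
\[
F(\x_t)-\Fs\le17\chi\Delta_t=1088\chi^6\bar\lambda\theta_*\le\bar\lambda\epsilon_t
\]
if $c$ is large. The bound on $\lambda(r_t)$ is in Lemma~\ref{lem-geo}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm-low}}\label{app-low}
Let $\PP_\nu$ be the law under $I_\nu$, and let $Q$ refer to $I_0$. The point $\x_t$ is a function of $Y_1,\dots,Y_t$ and of independent randomness whose law does not depend on $\nu$. The likelihood ratio of these variables with respect to $\PP_0$ is
\[
Z_{\nu,t}=\exp\Big(\frac{\nu}{\sigma_0^2}\sum_{i\le t}Y_i-\frac{t\nu^2}{2\sigma_0^2}\Big).
\]
For $0<\nu\le\bar\nu$ let $E_{\nu,t}=\{Q(\x_t)>-\nu\}$. Safety gives $\PP_\nu(E_{\nu,t})\le\delta$. Outside $E_{\nu,t}$,
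\begin{equation}\label{low}
F(\x_t)-\Fs\ge v(\nu)-\Fs\ge\Lambda\nu .
\end{equation}

(i) By the Cauchy--Schwarz inequality,
\[
\PP_0(E_{\nu,t})^2\le\PP_\nu(E_{\nu,t})\,\EE_\nu[Z_{\nu,t}^{-2}]\le\delta e^{t\nu^2/\sigma_0^2}.
\]
This is at most $1/4$ when $\nu$ is the minimum in the statement. Now apply \eqref{low}.

(ii) Fix a large integer $m$ and let $a=\frac12\log m$. For $m<k\le2m$ put $t_k=4^k$ and $\nu_k=\sigma_0\sqrt{a/t_k}\le\bar\nu$. Let $Z_k=Z_{\nu_k,t_k}$, and let $\bar Z$ be the average of these $m$ variables. Each has mean one under $\PP_0$. A Gaussian integral and convexity of the exponential give
\[
\EE_0[Z_kZ_l]-1=e^{a2^{-|k-l|}}-1\le2^{-|k-l|}(e^a-1).
\]
Hence $\mathrm{Var}_0(\bar Z)\le3e^a/m=3/\sqrt m$. Let $E^{(m)}=\bigcap_kE_{\nu_k,t_k}$. For each $k$,
\[
\EE_0[Z_k\mathbf 1_{E^{(m)}}]\le\EE_0[Z_k\mathbf 1_{E_{\nu_k,t_k}}]=\PP_{\nu_k}(E_{\nu_k,t_k})\le\delta .
\]
Averaging over $k$,
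\[
\PP_0(E^{(m)})\le\delta+\EE_0|\bar Z-1|\le\delta+\sqrt3\,m^{-1/4}.
\]
By Fatou's lemma, with probability at least $1-\delta$ the event $E^{(m)}$ fails for infinitely many $m$. Each failure gives some $k\in(m,2m]$ for which \eqref{low} holds with $(\nu_k,t_k)$. For $m\ge3$ we have $\log\log t_k\le\log(2m\log4)\le4a$. Thus $\nu_k\ge\frac12\sigma_0\sqrt{\log\log t_k/t_k}$, as required. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop}}\label{app-prop}
Let $d(\x)$ be the distance from $\x\in\cS_j$ to the boundary of $\cS_j$. A boundary point $\y'$ maximizes $Q_j$ over the convex set $\cS_j$, so $\nabla Q_j(\y')$ is an outer normal there. The ball of radius $d(\x)$ about $\x$ lies in $\cS_j$. Hence
\begin{equation}\label{normal}
\ip{\nabla Q_j(\y')}{\x-\y'}\le-b_0\,d(\x),
\end{equation}
where $b_0>0$ is the minimum of $\norm{\nabla Q_j}$ on the boundary.

Let $L'$ be the Lipschitz constant of $\nabla Q_j$ on $\cS_j$, and let $b_2=\max_{\cS_j}\norm{\nabla Q_j}$. Taking $\y'$ nearest to $\x$ in \eqref{normal} gives
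\[
b_0d(\x)-L'd(\x)^2/2\le-Q_j(\x)\le b_2d(\x).
\]
Away from the boundary, $-Q_j$ is bounded below by a positive constant, by compactness. So $b_1d\le-Q_j\le b_2d$ on $\cS_j$ for some $b_1>0$.

Now let $\x,\y\in\cC$, and take $\y'$ nearest to $\y$. Replacing $\y'$ by $\y$ changes the left side of \eqref{normal} by at most $(L'D+b_2)d(\y)$. Therefore
\[
\ip{\nabla Q_j(\y)}{\x-\y}\le\frac{b_0}{b_2}Q_j(\x)-\frac{L'D+b_2}{b_1}Q_j(\y).
\]
Since $Q_j\le0$ on $\cC$, this gives \eqref{chi} for every $\chi\ge\max\{b_2/b_0,(L'D+b_2)/b_1\}$. \hfill$\blacksquare$

\end{document}
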